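# Surrogate Regret Bounds Separating Polyhedral from Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral surrogate losses have linear regret bounds but slow rates. Smooth, strongly convex surrogates have square-root regret bounds but fast rates. Measured by exponents the two are tied, and recent smooth surrogates with linear regret bounds suggest that polyhedral losses have no advantage. We prove two separations by counting the dependence on the size of the target.

First, we give discrete targets on which a polyhedral surrogate has a linear regret bound with absolute constants, while consistent convex surrogates of bounded smoothness have no size-independent regret bound of any form. Second, for selecting the best of $K$ items, every consistent surrogate with a $1/n$ rate needs $\Omega(K)$ samples to certify constant target regret, while a polyhedral surrogate with a randomized link needs $O(\log K)$. Both lower bounds hold in every prediction dimension and for every link.

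## 1 Introduction

Discrete prediction problems are usually learned indirectly. One minimizes a surrogate loss $L$, and a link $\psi$ converts the resulting prediction into a report for the target loss $\ell$. The guarantee for this procedure has two parts. A *rate* $\rho(n)$ bounds the surrogate regret, the excess of expected surrogate loss over the best possible, after $n$ samples. A *surrogate regret bound*
$$\mathrm{Regret}_\ell(\psi\circ h)\le \zeta\big(\mathrm{Regret}_L(h)\big)\qquad\text{for all hypotheses }h \tag{1}$$
then gives the *overall rate* $\zeta(\rho(n))$ for the target. The surrogate is *consistent* if (1) holds for some $\zeta$ that vanishes continuously at $0$.

Which surrogates give the best guarantee? Frongillo and Waggoner [12] proved that $\zeta$ is linear for consistent polyhedral (piecewise-linear convex) surrogates, and at best a square root for smooth, locally strongly convex ones. They suggested that polyhedral surrogates are optimal, and asked for a general account of the tradeoff between smoothness and overall rate. Their theorems give only a tie, since a linear function of $1/\sqrt n$ matches the square root of $1/n$. Later work appears to remove the tradeoff altogether: Cao et al. [7] construct a smooth convex surrogate with linear $\zeta$ for every discrete target.

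These comparisons allow the constants to depend on the target. In structured prediction, that dependence decides whether a bound is of any use [21]. Our first result shows that once it is counted, smoothness can cost the entire regret bound.

**Theorem 1 (Smooth surrogates).** *For every $k\ge2$ there is a discrete target loss with values in $[0,1]$ such that the following hold.*

*(a) A 3-Lipschitz polyhedral surrogate of dimension $\mathrm{poly}(k)$, whose expected loss always has a minimizer in the unit ball, satisfies (1) with $\zeta(\epsilon)=3\epsilon$ and a deterministic link.*

*(b) Let $L$ be any consistent convex surrogate, in any dimension and with any link. If $L$ has $\beta$-Lipschitz gradients and its expected loss always has a minimizer of norm at most $D$, then*
$$\zeta\big(130\,\beta D^2/k\big)\ge 1/3 .$$

Some normalization is needed in any such statement, because multiplying $L$ by a constant improves $\zeta$. The quantity $\beta D^2$ is the one through which smoothness helps: it governs both accelerated optimization and optimistic generalization bounds [15, 18, 24]. With $\beta D^2$ bounded, part (b) excludes any single $\zeta$ that works for all $k$, whether linear, square-root or logarithmic.

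The full theorem (§4) covers every modulus of continuity of the gradient, and a variant covers every norm. It also yields an infinite target that has a Lipschitz convex surrogate with linear $\zeta$, but no consistent smooth convex surrogate with bounded minimizers.

Our second result concerns fast rates themselves. It assumes nothing about convexity, smoothness or the prediction space.

**Theorem 2 (Fast rates).** *Let the target be to select one relevant item out of $K$ (precision at 1).*

*(a) A polyhedral surrogate with a randomized link has overall rate $\sqrt{\ln K/(2n)}$.*

*(b) Every consistent surrogate with a rate $\rho(n)=A/n$, with any randomized link, has overall rate at least $1/6$ for $n\le K/44$, and at least $\frac1{600}\sqrt{K/(n\ln 4K)}$ for all larger $n$.*

So the tie in the exponent of $n$ hides an exponential gap in the number of samples needed for a guarantee. Squared loss has overall rate $\sqrt{K/(2n)}$, so the threshold $n\asymp K$ is tight, and the second bound is tight up to a factor $O(\sqrt{\log K})$.

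We construct the polyhedral surrogates in §3 and prove the lower bounds in §4 and §5.

### 1.1 Literature on smoothness and surrogate regret

Surrogate regret bounds go back to Zhang [25] and Bartlett et al. [4]. Mahdavi et al. [15] found a tradeoff between smoothness and $\zeta$ for a family of smoothed hinge losses. The square-root lower bound of [12] has counterparts for $\mathcal H$-consistency [16] and for proper losses [3].

These lower bounds rely on curvature, and smooth losses can avoid them by being affine in suitable regions. This is how Cao et al. [7] and Mohri and Zhong [17] obtain linear bounds. Theorem 1 needs no lower bound on curvature. It shows that no construction of smooth convex surrogates, theirs included, can have constants independent of the target.

Osokin et al. [21] stressed the dependence of regret bounds on the size of the target, and normalized surrogates by their optimization cost. They and Nowak-Vila et al. [20] prove lower bounds for surrogates that estimate an expectation. The factor $\sqrt K$ for squared loss is familiar from regression reductions [6]. To our knowledge, no earlier lower bound separates polyhedral surrogates from all smooth convex surrogates, or from all surrogates with fast rates.

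Several of our tools are borrowed. Our polyhedral surrogates are embeddings in the sense of [11], and the use of a cheap abstain option follows [22]. The target in Theorem 1 is a form of pointer chasing [13, 19]. Dividing the odd and even links of a chain between two convex functions is standard in distributed optimization [2]. Feldman et al. [10] derive limits on convex relaxations by running optimization methods with inexact gradients, and we use that idea with the accelerated method of [8, 18]. The relation between kinks of the Bayes risk and slow rates appears in [1].

The new steps are Lemmas 1 and 5. They use exact consistency to produce a nearly optimal surrogate prediction whose target regret is large.

## 2 Preliminaries

**Target and surrogate problems.** Except in Corollary 1, the label set $\mathcal Y$ and the report set $\mathcal R$ are finite. A target loss is a map $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$. A surrogate is a map $L:\mathcal U\to\mathbb R_+^{\mathcal Y}$ on some prediction space $\mathcal U$. It is *polyhedral* if $\mathcal U=\mathbb R^d$ and each $L(\cdot)_y$ is a maximum of finitely many affine functions.

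For a label distribution $p$, the *Bayes risk* and the *regret* are
$$\underline L(p)=\inf_u\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p),$$
and likewise for $\ell$. A link $\psi$ assigns a possibly random report to each $u$, and $R_\ell(\psi(u),p)$ is averaged over this randomness.

**Surrogate regret bounds.** The pair $(L,\psi)$ has *regret transfer* $\zeta$ if $\zeta$ is nondecreasing, $\zeta(\epsilon)\to0$ as $\epsilon\to0$, and
$$R_\ell(\psi(u),p)\le\zeta(R_L(u,p))\qquad\text{for all }u,p. \tag{2}$$
This is (1) when there is only one feature value, so lower bounds for (2) apply to (1). For linear $\zeta$, averaging (2) over features gives (1).

**Smoothness and radius.** Unless stated otherwise, a *convex surrogate* is defined on a real Hilbert space $\mathcal H$ of any dimension, with each $L(\cdot)_y$ convex and continuous. Define
$$\omega(t)=\sup\{\|g-g'\|:\ y\in\mathcal Y,\ g\in\partial L(u)_y,\ g'\in\partial L(u')_y,\ \|u-u'\|\le t\},$$
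$$a(D)=\sup_p\inf_{\|u\|\le D}R_L(u,p).$$
The surrogate is *$\beta$-smooth* if $\omega(t)\le\beta t$ for all $t$. It has *radius* $D$ if $a(D)=0$. Allowing $a(D)>0$ covers losses such as the logistic loss, whose infimum need not be attained.

**Rates.** A surrogate has *rate* $\rho$ if for each $n\ge1$ some learner, given $n$ independent labels from an arbitrary $p$, outputs $\hat u$ with $\mathbb E\,R_L(\hat u,p)\le\rho(n)$. A rate for any model that allows an arbitrary label distribution at a single feature value is a rate in this sense. The rate is *fast* if $\sqrt n\,\rho(n)\to0$.

### 2.1 What consistency forces

The following is immediate from (2).

**Observation 1.** *Suppose $(L,\psi)$ has a regret transfer and $r$ is the unique optimal report for $p$. If $R_L(u_j,p)\to0$, then $\Pr[\psi(u_j)=r]\to1$.*

The link must therefore follow $p$ however slight its preference is. We apply this to a mixture containing a small amount of a distribution $q$ under which $r$ is very bad.

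**Lemma 1.** *Let $(L,\psi)$ have regret transfer $\zeta$. Let $r$ be the unique optimal report for $p_\kappa=(1-\kappa)p+\kappa q$, where $0<\kappa<1$. Suppose some $\hat u$ satisfies*
$$(1-\kappa)R_L(\hat u,p)+\kappa R_L(\hat u,q)\le E .$$
*Then $\zeta(\epsilon)\ge R_\ell(r,q)$ for every $\epsilon>E/\kappa$.*

*Proof.* Take $u_j$ with $R_L(u_j,p_\kappa)\to0$. The function $(1-\kappa)R_L(\cdot,p)+\kappa R_L(\cdot,q)$ differs from $R_L(\cdot,p_\kappa)$ by a constant, so its value at $u_j$ is at most $E+o(1)$. Hence $R_L(u_j,q)\le\epsilon$ for large $j$. By Observation 1, $R_\ell(\psi(u_j),q)\to R_\ell(r,q)$. Now apply (2) at $q$. ∎

## 3 Upper Bounds: Polyhedral Surrogates

For both targets, we show that $L(u)$ dominates a combination of target loss vectors with total weight at least one. Proofs are in Appendix A.

### 3.1 The sequence target

Fix $k\ge1$ and $N\ge2$. Two experts take turns writing a sequence of $2k$ symbols from $[N]$. Expert $0$ writes at the even steps $I_0\subset[2k]$ and expert $1$ at the odd steps $I_1$. A label reveals the policy of one expert:
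$$y=\big(b,(c_i)_{i\in I_b}\big),\qquad b\in\{0,1\},\quad c_i:[N]\to[N].$$
We call $b$ the *type* of the label and the $c_i$ its *tables*.

A report is either a sequence $v\in[N]^{2k}$ or one of two abstentions $\bot_0,\bot_1$. With the convention $v_0=1$, the *sequence target* $\ell=\ell_{k,N}$ is
$$\ell(v)_y=\frac1k\sum_{i\in I_b}\mathbf 1\{c_i(v_{i-1})\ne v_i\},\qquad \ell(\bot_{b'})_y=\frac{\mathbf 1\{b'=b\}}{2k}.$$
A sequence pays the fraction of the expert's steps at which it departs from the policy.

A surrogate prediction is $u=(t_0,t_1,u_1,\dots,u_{2k})\in\mathbb R^2\times(\mathbb R^N)^{2k}$. Put $s=1-t_0-t_1$, $x_0=se_1$, and $x_i=\sqrt{2k}\,u_i$ for $i\ge1$. Define
$$\varphi_i=\max\Big\{0,\ \max_w\big(x_{i-1,w}-x_{i,c_i(w)}\big),\ \max_{w,\ w'\ne c_i(w)}\big(x_{i-1,w}+x_{i,w'}-s\big)\Big\},$$
$$L^{\rm seq}(u)_y=\frac1k\Big(\tfrac12(t_b)_++\sum_{i\in I_b}\varphi_i\Big).$$

**Proposition 1.** *The surrogate $L^{\rm seq}$ is polyhedral, is 3-Lipschitz, and has radius 1. With a deterministic link it has regret transfer $\zeta(\epsilon)=3\epsilon$ for $\ell_{k,N}$.*

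Taking $N=k^4$ gives Theorem 1(a). Labels then have polynomial length, and the surrogate and link are computable in polynomial time.

### 3.2 The selection target

For $K\ge2$, the *selection target* has $\mathcal Y=\{\pm1\}^K$, $\mathcal R=[K]$ and $\ell(r)_y=(1-y_r)/2$. On $\mathbb R^K$ define
$$L^{\rm sel}(u)_y=\sum_r(u_r)_+\,\ell(r)_y+\Big(1-\sum_ru_r\Big)_+ .$$

**Proposition 2.** *The surrogate $L^{\rm sel}$ is polyhedral and has rate $\sqrt{\ln K/(2n)}$. With a randomized link it has regret transfer $\zeta(\epsilon)=\epsilon$.*

This is the usual linear relaxation over the simplex, extended to $\mathbb R^K$. It gives Theorem 2(a).

## 4 Lower Bound: Smooth Surrogates

The proof, given in Appendix B, has two parts.

1. Smoothness forces a single prediction to have surrogate regret $O(\beta D^2/k^2)$ under two distributions. The first favors a sequence $v$ by a margin of order $1/k$. Under the second, $v$ has constant target regret.
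2. Lemma 1, with $\kappa$ of order $1/k$, then gives a prediction that links to $v$ and has surrogate regret $O(\beta D^2/k)$ under the second distribution.

### 4.1 One prediction for two distributions

For $v\in[N]^{2k}$ and $1\le j\le 2k$, define the label distribution $P_j^v$ as follows. The type $b$ is uniform. All table entries are independent and uniform, except that $c_i(v_{i-1})=v_i$ for each $i\in I_b$ with $i\le j$. Thus $P_j^v$ depends only on $v_1,\dots,v_j$. Let $V$ be uniform on $[N]^{2k}$.

A bounded statistic chosen from the first $j-1$ symbols barely detects the entries planted after step $j$.

**Lemma 2.** *Let $1\le j\le m\le2k$ and $b\in\{0,1\}$. Let $h:\mathcal Y\to\mathcal H$ satisfy $\|h\|\le G$, where $h$ may depend on $V_1,\dots,V_{j-1}$. Then*
$$\mathbb E_V\big\|\,\mathbb E_{P_m^V}[h\mid b]-\mathbb E_{P_j^V}[h\mid b]\,\big\|\le G/\sqrt N .$$

We run $k$ steps of an accelerated gradient method, computing the $j$th gradient under $P_j^V$. By Lemma 2, these gradients are accurate for both $P_k^V$ and $P_{2k}^V$, so the output is good for both.

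**Lemma 3.** *Let $L$ be a $\beta$-smooth convex surrogate, $\beta>0$, whose gradients have norm at most $G$ on the ball of radius $D$. There are predictions $\hat u(v)$ such that, for both $m=k$ and $m=2k$,*
$$\mathbb E_V\,R_L(\hat u(V),P_m^V)\le\frac{2\beta D^2}{k^2}+\frac{2GD}{\sqrt N}+a(D).$$

### 4.2 The general lower bound

Every convex surrogate with finite $\omega$ is uniformly close to a smooth one. This gives a statement with no smoothness assumption.

**Theorem 3 (Stronger version of Theorem 1(b)).** *Let $k\ge2$ and $N\ge k^4$. Suppose a convex surrogate $L$ and a link $\psi$ have regret transfer $\zeta$ for $\ell_{k,N}$. Then for every $D>0$ with $\omega(D/k)<\infty$,*
$$\zeta\big(130\,D\,\omega(D/k)+10\,k\,a(D)\big)\ge 1/3 .$$

Consider a family of surrogates of radius 1 that share one regret transfer for all $k$. Theorem 3 says that $\omega(1/k)$ is bounded below by a positive constant. The gradients must change by a constant over distance $1/k$, as those of a polyhedral loss do at a kink.

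Consistency is essential here. The $\beta$-smooth Moreau envelope of $L^{\rm seq}$ is within $9/(2\beta)$ of it, so it satisfies $R_\ell\le3R_L+27/(2\beta)$ for every $k$. A small additive bias is therefore compatible with bounded smoothness. If the bias is removed, no bound below $1/3$ survives at any fixed positive surrogate regret as $k$ grows.

### 4.3 Other norms and infinite targets

The obstruction is not specific to Euclidean geometry. In a general norm, the radius is measured by the range of a strongly convex regularizer.

**Theorem 4.** *Let $k\ge2$ and $N\ge k^{3k^4+6}$. Equip $\mathbb R^d$ with any norm. Let $\mathcal C\subset\mathbb R^d$ be compact and convex, and let $\Phi:\mathcal C\to[0,D^2/2]$ be continuous and 1-strongly convex. Let $L$ be convex, with gradients on $\mathcal C$ that are bounded by $G$ and $\beta$-Lipschitz in the dual norm, $\beta>0$. Put $a=\sup_p\inf_{u\in\mathcal C}R_L(u,p)$. Then every regret transfer of $L$ for $\ell_{k,N}$ satisfies*
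$$\zeta\Big(\frac{10\beta D^2+80\,GD}{k}+5ka\Big)\ge1/3 .$$

For infinite targets the separation becomes qualitative. Let $B$ be the unit ball of the space of square-summable sequences. Let $\ell_\infty$ be the target whose reports are the points $r\in B$, whose labels are the nonnegative 1-Lipschitz polyhedral functions $f$ on this space, and whose loss is $f(r)$. We require (2) only for finitely supported $p$.

**Corollary 1.** *The target $\ell_\infty$ has a 2-Lipschitz convex surrogate of radius 1 with $\zeta(\epsilon)=\epsilon$. No convex surrogate of finite radius with $\lim_{t\to0}\omega(t)=0$ has any regret transfer for $\ell_\infty$.*

## 5 Lower Bound: Fast Rates

In this section $L$ is an arbitrary surrogate. Proofs are in Appendix C. We first record that a fast rate makes the Bayes risk differentiable.

**Lemma 4.** *Suppose $L$ has a fast rate. For every full-support $p$ and every distribution $p'$, the function $t\mapsto\underline L(p+t(p'-p))$ is differentiable at $0$.*

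At a tie between many items, a polyhedral surrogate has a different optimal loss vector for each of them. A surrogate with differentiable Bayes risk has only one limiting optimal loss vector. That vector must incur regret whenever any one of the tied items becomes worse. Averaging over a cube of distributions shows that, for some tie and some item, this regret is only a $1/K$ fraction of the total.

**Lemma 5.** *Suppose $L$ has a fast rate, and regret transfer $\zeta$ for the selection target. Let $\theta>0$, and for each $\sigma\in\{\pm1\}^K$ let $p_\sigma$ be a full-support distribution with mean $\theta\sigma$. Let $\sigma$ be random with independent coordinates and $|\mathbb E\sigma_r|\le1/6$ for all $r$. If a random prediction $\hat u$, independent of $\sigma$, satisfies $\mathbb E\,R_L(\hat u,p_\sigma)\le M$, then*
$$\zeta(22M/K)\ge\theta/3 .$$

The learner that attains the rate supplies $\hat u$.

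**Theorem 5 (Stronger version of Theorem 2(b)).** *Suppose $L$ has a fast rate $\rho$, and regret transfer $\zeta$ for the selection target. Then*
$$\zeta\Big(\frac{44\,\rho(1)}K\Big)\ge\frac16,\qquad\text{and}\qquad \zeta\Big(\frac{44\,\rho(n)}K\Big)\ge\frac1{60\sqrt{n\ln4K}}\quad\text{for all }n\ge1 .$$

In particular, any rate $An^{-\gamma}$ with $1/2<\gamma\le1$ gives an overall rate of at least $1/6$ for all $n\le K/44$. For comparison, the squared loss $\sum_r(u_r-\ell(r)_y)^2$ has rate $K/(4n)$ using the sample mean, and regret transfer $\sqrt{2\epsilon}$ using the arg-min link.

Proposition 2 uses a randomized link. Against strongly convex surrogates, the usual source of fast rates, the sequence target gives a separation with a deterministic link.

**Proposition 3.** *Let $L$ be the restriction of a convex surrogate to a closed convex set $\mathcal U$, on which each $L(\cdot)_y$ is $\mu$-strongly convex with subgradients of norm at most $G$. Every regret transfer of $L$ for $\ell_{1,N}$ satisfies $\zeta\big(4G^2/(\mu\sqrt N)\big)\ge1/2$.*

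The standard rate $4G^2/(\mu n)$ for these surrogates [23] thus certifies nothing below $1/2$ until $n>\sqrt N$. By Proposition 1, projected stochastic gradient descent on $L^{\rm seq}$ has overall rate $9/\sqrt n$ for every $N$.

## 6 Discussion

Smoothness and fast rates both have a cost in the regret bound that the exponent of $\zeta$ at zero does not show. On the targets above, no choice of dimension or link avoids this cost, and polyhedral surrogates do not pay it.

The results have two limits. They are separations on particular targets, and on small targets such as binary classification the smooth surrogates of [7, 17] lose only constants. They also concern what surrogate regret certifies. A particular learner may do better on the target than its surrogate regret implies, as the sample mean does for selection.

Two questions remain. The gap in Theorem 1 is polynomial in the dimension of the polyhedral surrogate, and we do not know whether it can be exponential, or unbounded in a fixed dimension. We also do not know whether a deterministic link can give an exponential separation from all surrogates with fast rates.

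## A Omitted Proofs: Upper Bounds

Suppose every vector $\ell(r)$ equals $L(u)$ for some $u$. Suppose also that every $u$ has weights $\lambda_r\ge0$ with $\sum_r\lambda_r\ge1$ and $L(u)\ge\sum_r\lambda_r\ell(r)$ coordinatewise. Since $\ell\ge0$, it follows that $\underline L=\underline\ell$ and
$$R_L(u,p)\ge\sum_r\lambda_rR_\ell(r,p). \tag{3}$$

**Proof of Proposition 1.** The surrogate is a sum of maxima of affine functions, so it is polyhedral.

*Lipschitz constant.* An affine piece of $\varphi_i$ has at most two nonzero coefficients in the blocks $u_{i-1},u_i$, each of size $\sqrt{2k}$. Its coefficient of $s$ has size at most 1. The pairs $\{i-1,i\}$, $i\in I_b$, are disjoint. So the gradient of an affine piece of $L^{\rm seq}(\cdot)_y$ has norm at most $2$ in $(u_1,\dots,u_{2k})$, at most $3/2$ in $t_b$, and at most $1$ in $t_{1-b}$. Its norm is less than 3.

*Embedding.* For a sequence $v$, take $t_0=t_1=0$ and $x_i=e_{v_i}$. Then $\varphi_i=\mathbf 1\{c_i(v_{i-1})\ne v_i\}$, so the loss vector is $\ell(v)$. For $\bot_{b'}$, take $t_{b'}=1$ and all other coordinates zero. Then $s=0$ and every $\varphi_i=0$, so the loss vector is $\ell(\bot_{b'})$. All these predictions have norm 1.

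*Domination.* Fix $u$. For $i\ge1$ let $v_i$ maximize $x_{i,w}$ over $w$. Put $M_i=x_{i,v_i}$ for $i\ge0$, so that $M_0=s$. Define
$$d_i=(M_{i-1}-M_i)_+,\qquad z_b=\sum_{i\in I_b}d_i,\qquad z=z_0+z_1 .$$
Then $M_i\ge s-z$ for all $i$. The first two terms of $\varphi_i$, with $w=v_{i-1}$, give $\varphi_i\ge d_i$. If $c_i(v_{i-1})\ne v_i$, the third term with $(w,w')=(v_{i-1},v_i)$ gives
$$\varphi_i\ge M_{i-1}+M_i-s=d_i+\min(M_{i-1},M_i)+M_i-s\ge d_i+s-2z .$$
Hence $\varphi_i\ge d_i+(s-2z)_+\mathbf 1\{c_i(v_{i-1})\ne v_i\}$. Summing over $i\in I_b$ gives
$$L^{\rm seq}(u)\ge\lambda_0\,\ell(\bot_0)+\lambda_1\,\ell(\bot_1)+\lambda_v\,\ell(v),\qquad \lambda_b=(t_b)_++2z_b,\quad\lambda_v=(s-2z)_+ .$$
The three weights sum to at least $t_0+t_1+s=1$. Let $\psi(u)$ be a report with the largest weight, which is at least $1/3$. Then (3) gives $\zeta(\epsilon)=3\epsilon$. Since the Bayes risks agree, some embedded report is always optimal, so the radius is 1. ∎

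**Proof of Proposition 2.** We have $L^{\rm sel}(e_r)=\ell(r)$. Given $u$, set $\lambda_r=(u_r)_+$, and then add $(1-\sum_r(u_r)_+)_+$ to $\lambda_1$. The weights sum to at least 1, and $L^{\rm sel}(u)\ge\sum_r\lambda_r\ell(r)$ because $\ell\le1$. Let $\psi(u)$ equal $r$ with probability proportional to $\lambda_r$. Then (3) gives $\zeta(\epsilon)=\epsilon$.

The learner outputs $e_{\hat r}$, where $\hat r$ has the least empirical target loss. Its expected regret is at most the expected maximum, over $r$, of true minus empirical loss. By Hoeffding's lemma this is at most $\sqrt{\ln K/(2n)}$. ∎

## B Omitted Proofs: Smooth Surrogates

**Proof of Lemma 2.** Let $J=\{i\in I_b:j<i\le m\}$. The pairs $\{i-1,i\}$, $i\in J$, are disjoint and contain only indices at least $j$. They are also disjoint from the pairs of the steps $i\in I_b$ with $i\le j$. Condition on all coordinates of $V$ outside the pairs of $J$. This fixes $h$. It also fixes the law of the tables $c_i$ with $i\in I_b\setminus J$, which is the same under $P_j^V$ and $P_m^V$.

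Average $h$ over those tables. The result is a function $\bar h$ of the entries $c_i(w)$, $(i,w)\in J\times[N]$, with $\|\bar h\|\le G$. Under $P_j^V$ these entries are independent and uniform. Under $P_m^V$ the entries at the positions $S=\{(i,V_{i-1}):i\in J\}$ are set to the values $V_i$. Given $S$, those values are themselves independent and uniform.

Write the orthogonal (Hoeffding) decomposition $\bar h=\sum_{T\subseteq J\times[N]}\bar h_T$ under uniform entries. Given $S$, the difference of the two means has the law of
$$\mathbb E[\bar h\mid\text{entries in }S]-\mathbb E\bar h=\sum_{\emptyset\ne T\subseteq S}\bar h_T .$$
A nonempty $T$ is contained in $S$ with probability at most $1/N$. The expected squared norm of the difference is therefore at most $\frac1N\sum_T\mathbb E\|\bar h_T\|^2\le G^2/N$. ∎

**Proof of Lemma 3.** Let $\mathcal C$ be the ball of radius $D$ and $\Phi=\frac12\|\cdot\|^2$. Until the last step we use only that $\Phi:\mathcal C\to[0,D^2/2]$ is 1-strongly convex. This implies that $\mathcal C$ has diameter at most $2D$. Write $|e|=\sup_{z,z'\in\mathcal C}\langle e,z-z'\rangle$.

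Let $\alpha_j=j/(2\beta)$ and $A_j=\sum_{i\le j}\alpha_i=j(j+1)/(4\beta)$, so that $\beta\alpha_j^2\le A_j$. Start from $x_0=z_0=\arg\min_{\mathcal C}\Phi$. For $j=1,\dots,k$, set
$$w_j=\frac{A_{j-1}x_{j-1}+\alpha_jz_{j-1}}{A_j},\qquad g_j=\mathbb E_{y\sim P_j^V}\nabla L(w_j)_y,$$
$$z_j=\arg\min_{z\in\mathcal C}\Big\{\Phi(z)+\sum_{i\le j}\alpha_i\langle g_i,z\rangle\Big\},\qquad x_j=\frac{A_{j-1}x_{j-1}+\alpha_jz_j}{A_j}.$$
Put $\hat u(V)=x_k$. By induction, $w_j$ depends only on $V_1,\dots,V_{j-1}$.

Fix $m\in\{k,2k\}$ and $u\in\mathcal C$. Let $F=\langle P_m^V,L(\cdot)\rangle$ and $e_j=\nabla F(w_j)-g_j$. Since $x_j-w_j=(\alpha_j/A_j)(z_j-z_{j-1})$, smoothness and then convexity give
$$\begin{aligned}A_jF(x_j)&\le A_j\big(F(w_j)+\langle\nabla F(w_j),x_j-w_j\rangle\big)+\tfrac12\|z_j-z_{j-1}\|^2\\&\le A_{j-1}F(x_{j-1})+\alpha_jF(u)+\alpha_j|e_j|+\alpha_j\langle g_j,z_j-u\rangle+\tfrac12\|z_j-z_{j-1}\|^2 .\end{aligned}$$
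Let $\Psi_j(z)=\Phi(z)+\sum_{i\le j}\alpha_i\langle g_i,z-u\rangle$. This function is 1-strongly convex and is minimized over $\mathcal C$ at $z_j$. So the last two terms above sum to at most $\Psi_j(z_j)-\Psi_{j-1}(z_{j-1})$. Summing over $j$, and using $\Psi_k(z_k)\le\Psi_k(u)\le D^2/2$ and $\Psi_0\ge0$, we obtain
$$F(x_k)-F(u)\le\frac{2\beta D^2}{k^2}+\sum_{j=1}^k\frac{\alpha_j}{A_k}|e_j| . \tag{4}$$
Lemma 2 with $h(y)=\nabla L(w_j)_y$, averaged over $b$, gives $\mathbb E|e_j|\le2GD/\sqrt N$. Take the supremum over $u$ in (4), and then the expectation over $V$. ∎

The next lemma is the application of Lemma 1 to the sequence target.

**Lemma 6.** *Let $k\ge2$ and $N\ge16$, and let $(L,\psi)$ have regret transfer $\zeta$ for $\ell_{k,N}$. Suppose predictions $\hat u(v)$ satisfy $\mathbb E_VR_L(\hat u(V),P_m^V)\le E$ for $m=k$ and $m=2k$. Then $\zeta(5kE)\ge1/3$.*

*Proof.* Let $\kappa=1/(4k)$. By averaging, some $v$ satisfies the displayed hypothesis of Lemma 1 with $p=P_{2k}^v$, $q=P_k^v$ and $\hat u=\hat u(v)$. The expected target losses under $p_\kappa$ are as follows.

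- The sequence $v$ has loss $0$ under $p$ and $\frac12(1-1/N)$ under $q$. Its loss under $p_\kappa$ is below $1/(8k)$.
- Each abstention has loss $1/(4k)$.
- Any other sequence first differs from $v$ at some step $i$. Under $p$ it errs at that step whenever $i\in I_b$. Its loss under $p_\kappa$ is at least $(1-\kappa)/(2k)$.

So $v$ is uniquely optimal for $p_\kappa$. Moreover
$$R_\ell(v,q)\ge\tfrac12(1-1/N)-\tfrac1{4k}\ge\tfrac{11}{32}>\tfrac13 .$$
Lemma 1 gives $\zeta(\epsilon)\ge1/3$ for all $\epsilon>4kE$. Since $\zeta(\epsilon)\to0$ at $0$, we have $E>0$, and we may take $\epsilon=5kE$. ∎

**Proof of Theorem 3.** Let $t=D/k$ and $w=\omega(t)$. If $w=0$, each $L(\cdot)_y$ is affine and nonnegative, hence constant, and there is no regret transfer. So $w>0$. Put $\beta=3w/t$ and $\delta=tw/2$.

*Smoothing.* We use quadratic upper models as in [9]. Fix $f=L(\cdot)_y$ and choose $g_x\in\partial f(x)$ for each $x$. Subdividing a segment shows that $\omega(r)\le(1+r/t)w$. So with $r=\|z-x\|$,
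$$f(z)-f(x)-\langle g_x,z-x\rangle\le\langle g_z-g_x,z-x\rangle\le(r+r^2/t)\,w\le\delta+\tfrac\beta2r^2 .$$
Thus $f\le Q_x$, where $Q_x(z)=f(x)+\delta+\langle g_x,z-x\rangle+\frac\beta2\|z-x\|^2$.

Let $*$ denote convex conjugation. The function $\sup_xQ_x^*$ is at most $f^*$, so it is proper. It is also lower semicontinuous and $(1/\beta)$-strongly convex. The conjugate of such a function is finite, convex and $\beta$-smooth [5, Theorem 18.15]. Call this conjugate $\tilde f$. Then $f\le\tilde f\le Q_x$ for every $x$, and so $f\le\tilde f\le f+\delta$.

Doing this for every label gives a $\beta$-smooth surrogate $\tilde L$ with $|R_L-R_{\tilde L}|\le\delta$. Its approximation error on the ball is at most $\tilde a=a(D)+\delta$.

*Bounding the gradients.* For each $y$, some point of the ball is $\tilde a$-optimal for $\tilde L(\cdot)_y$. By smoothness, the gradient there has norm at most $\sqrt{2\beta\tilde a}$. So on the ball the gradients are bounded by $G=2\beta D+\sqrt{2\beta\tilde a}$, and $GD\le3\beta D^2+\tilde a/2$.

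*Conclusion.* Apply Lemma 3 to $\tilde L$, using $\sqrt N\ge k^2\ge4$. For $m\in\{k,2k\}$,
$$\mathbb E_VR_L(\hat u(V),P_m^V)\le8\beta t^2+\tfrac54\tilde a+\delta\le26\,tw+2a(D).$$
Lemma 6, applied to the original surrogate $L$, finishes the proof. ∎

**Proof of Theorem 4.** Inequality (4) holds for the given $\mathcal C$ and $\Phi$. By Lemma 6, it suffices to prove $\mathbb E|e_j|\le16GD/k^2$.

We need a sampling bound, as in [14]. If $X_1,\dots,X_n$ are i.i.d. with dual norm at most $G$ and average $\bar X$, then
$$\mathbb E\,|\bar X-\mathbb EX_1|\le4GD/\sqrt n . \tag{5}$$
To see this, let $W=\sum_t(X_t-\mathbb EX_1)$. The conjugate $\Phi^*(g)=\max_{z\in\mathcal C}\langle g,z\rangle-\Phi(z)$ is 1-smooth in the dual norm, and $\Phi^*(0)\le0$. Adding one term at a time gives $\mathbb E\,\Phi^*(\pm\lambda W)\le2\lambda^2nG^2$. Hence $\mathbb E\max_{z\in\mathcal C}\langle\pm W,z\rangle\le D^2/(2\lambda)+2\lambda nG^2$ for all $\lambda>0$. Optimizing $\lambda$ and adding the two signs gives (5).

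Now fix $b$, condition as in the proof of Lemma 2, and keep its notation $J,S,\bar h$. Let $n=k^4$ and $\eta=k^{-3}$. Generate the planted values as $V_i=c_i^\circ(V_{i-1})$, $i\in J$, where $c^\circ$ consists of uniform tables independent of $S$.

For $\xi\in\{0,1\}^{J\times[N]}$, let $H(c^\circ,\xi)$ be the mean of $\bar h$ on tables that copy $c^\circ$ where $\xi=1$ and are freshly uniform elsewhere. Let $\nu$ make the coordinates of $\xi$ independent Bernoulli$(\eta)$. Let $\nu_S$ be $\nu$ with the coordinates in $S$ set to 1. Put
$$\mu_0=\mathbb E_{\xi\sim\nu}H(c^\circ,\xi),\qquad\mu_1=\mathbb E_{\xi\sim\nu_S}H(c^\circ,\xi).$$

Given $V$, the entries of $c^\circ$ outside $S$ are uniform. Therefore $\mathbb E[\mu_1\mid V]=\mathbb E_{P_m^V}[h\mid b]$. Under $\nu$, all coordinates in $S$ vanish with probability at least $1-k\eta$, and in that case the tables are uniform. Therefore
$$\big|\,\mathbb E[\mu_0\mid V]-\mathbb E_{P_j^V}[h\mid b]\,\big|\le4GDk\eta=4GD/k^2 .$$
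By Jensen's inequality, it remains to show $\mathbb E|\mu_1-\mu_0|\le12GD/k^2$.

Draw $\xi^1,\dots,\xi^n$ independently from $\nu_S$, and let $\bar X$ be the average of the $H(c^\circ,\xi^t)$. By (5), $\mathbb E|\bar X-\mu_1|\le4GD/k^2$.

After averaging over $S$, the array $(\xi^t)_t$ is independent of $c^\circ$ and independent across $i\in J$. For each $i$, its likelihood ratio against independent Bernoulli$(\eta)$ coordinates is
$$\frac1N\sum_{w\in[N]}\eta^{-n}\,\mathbf 1\{\xi^t_{i,w}=1\text{ for all }t\},$$
which has variance at most $\eta^{-n}/N$. So the law of the array is within total variation distance $k\sqrt{\eta^{-n}/N}\le k^{-2}$ of $\nu^{\otimes n}$.

The quantity $|\bar X-\mu_0|$ depends only on $c^\circ$ and the array, and is at most $4GD$. Applying (5) under $\nu^{\otimes n}$ and adding the total variation error gives $\mathbb E|\bar X-\mu_0|\le8GD/k^2$. The triangle inequality completes the proof. ∎

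**Proof of Corollary 1.** Take $L(u)_f=f(u)+\mathrm{dist}(u,B)$, and let $\psi$ be the projection onto $B$. Then $f(\psi(u))\le L(u)_f$, with equality on $B$. This proves the first claim.

Suppose $L'$ has radius $D$, modulus $\omega$ and regret transfer $\zeta$ for $\ell_\infty$. Fix $k$ and let $N=k^4$. Each label $y$ of $\ell_{k,N}$ gives a label $f_y=\frac13L^{\rm seq}(\cdot)_y$ of $\ell_\infty$, depending on the first $2kN+2$ coordinates. Compose the link of $L'$ with the link of Proposition 1. Since $L^{\rm seq}$ has radius 1, the surrogate $u\mapsto(L'(u)_{f_y})_y$ then has regret transfer $9\zeta$ for $\ell_{k,N}$.

Theorem 3 gives $\zeta(130D\,\omega(D/k))\ge1/27$ whenever $k\ge2$ and $\omega(D/k)<\infty$. This is impossible if $\omega(t)\to0$ as $t\to0$. ∎

## C Omitted Proofs: Fast Rates

**Proof of Lemma 4.** Let $p_{\pm t}=p\pm t(p'-p)$. Suppose the concave function in the statement is not differentiable at 0. Then for some $c>0$, all small $t>0$ and all $u$,
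$$R_L(u,p_t)+R_L(u,p_{-t})\ge2\underline L(p)-\underline L(p_t)-\underline L(p_{-t})\ge ct .$$
Since $p$ has full support, $\mathrm{KL}(p_t\|p_{-t})=O(t^2)$. Take $t=c'/\sqrt n$ with $c'$ small. By Pinsker's inequality, the $n$-fold products of $p_t$ and $p_{-t}$ share at least half their mass. Integrating the display over the shared mass, with $u$ the learner's output, gives $2\rho(n)\ge cc'/(2\sqrt n)$. So $\rho$ is not fast. ∎

**Proof of Lemma 5.** Let $\mathcal Q$ be the convex hull of the $p_\sigma$, a compact set of full-support distributions. On $\mathcal Q$ define
$$F(p)=\mathbb E\,R_L(\hat u,p)=\langle p,\mathbb EL(\hat u)\rangle-\underline L(p).$$
This function is finite, continuous, convex and nonnegative. For $m\in[-\theta,\theta]^K$, let $f(m)$ be the minimum of $F$ over the distributions in $\mathcal Q$ with mean $m$. Then $f$ is convex and nonnegative, and $\mathbb Ef(\theta\sigma)\le M$.

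*Finding a nearly flat edge.* Let $\bar m=\theta\,\mathbb E\sigma$. Let $m$ have independent coordinates in $\{\pm\theta/3\}$ and mean $\bar m$. Each sign has probability in $[1/4,3/4]$.

The vector $2m-\bar m$ lies in $[-\theta,\theta]^K$, and rounding its coordinates independently and without bias to $\pm\theta$ gives the law of $\theta\sigma$. By Jensen's inequality, $\mathbb Ef(2m-\bar m)\le M$. Choosing subgradients $g(m)\in\partial f(m)$, we obtain
$$\mathbb E\langle g(m),m-\bar m\rangle\le\mathbb Ef(2m-\bar m)-\mathbb Ef(m)\le M .$$

Choose $r\in[K]$ uniformly, and obtain $m'$ from $m$ by resampling coordinate $r$. Let
$$Z=f(m')-f(m)-\langle g(m),m'-m\rangle\ge0 .$$
Since $m$ and $m'$ have the same law, $\mathbb EZ=\frac1K\mathbb E\langle g(m),m-\bar m\rangle\le M/K$. With indices taken modulo $K$, the event
$$m_r=m_{r+1}=\theta/3,\qquad m'_r=-\theta/3$$
has probability at least $3/64$. Fix an outcome in this event with $Z\le64M/(3K)$.

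Let $p,p'\in\mathcal Q$ attain $f(m)$ and $f(m')$. Then $r$ is optimal for $p$, and $R_\ell(r,p')=\theta/3$. For $t\in[0,1]$,
$$F(p+t(p'-p))\ge f(m+t(m'-m))\ge F(p)+t\langle g(m),m'-m\rangle .$$
So the derivative of the left side at $t=0$ is at least $\langle g(m),m'-m\rangle$. Let $\dot L$ be the derivative of $\underline L(p+t(p'-p))$ at $0$, which exists by Lemma 4. Since $F+\underline L$ is linear, we get
$$\underline L(p)+\dot L-\underline L(p')\le Z . \tag{6}$$

*Using consistency.* Let $p_j$ be $p$ mixed with weight $1/j$ on the label whose only positive coordinate is $r$. Then $r$ is uniquely optimal for $p_j$. By Observation 1, we can choose $u_j$ with $R_L(u_j,p_j)\le1/j$ and $\Pr[\psi(u_j)=r]\ge1-1/j$.

The vectors $L(u_j)$ are bounded, because they are nonnegative, $\langle p_j,L(u_j)\rangle$ is bounded, and $p$ has full support. Pass to a subsequence converging to a vector $z$. Then $\langle q,z\rangle\ge\underline L(q)$ for every distribution $q$, with equality at $q=p$. Differentiability forces $\langle p'-p,z\rangle=\dot L$. By (6),
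$$\lim_jR_L(u_j,p')=\underline L(p)+\dot L-\underline L(p')\le Z,\qquad\lim_jR_\ell(\psi(u_j),p')=\theta/3 .$$
Hence $\zeta(\epsilon)\ge\theta/3$ for all $\epsilon>64M/(3K)$. This forces $M>0$, and we may take $\epsilon=22M/K$. ∎

**Proof of Theorem 5.** For the first bound, let $p_\sigma$ be the equal mixture of the uniform distribution and the point mass at $\sigma$. Its mean is $\sigma/2$. Let $\hat u$ be the output of the one-sample learner on a uniform label. Since $p_\sigma$ is at least half the uniform distribution pointwise, $\mathbb ER_L(\hat u,p_\sigma)\le2\rho(1)$ for every $\sigma$. Apply Lemma 5 with uniform $\sigma$ and $\theta=1/2$.

For the second bound, let $\theta=1/(20\sqrt{n\ln4K})$, and let $p_\sigma$ be the product distribution with mean $\theta\sigma$. Draw $\sigma$ uniformly, and then $n$ labels from $p_\sigma$. Let $T_r$ be the sum of their $r$th coordinates. Given the sample, the coordinates of $\sigma$ are independent, with means $\tanh(T_r\operatorname{artanh}\theta)$.

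By Hoeffding's inequality, with probability at least $1/2$ we have $|T_r|\le n\theta+\sqrt{2n\ln4K}$ for all $r$. On this event, each conditional mean has size at most
$$2\theta|T_r|\le2n\theta^2+\sqrt2/10<1/6 .$$
For some sample in the event, the conditional expected regret of the learner is at most $2\rho(n)$. Given this sample, the learner's output is independent of $\sigma$. Apply Lemma 5 with $M=2\rho(n)$. ∎

**Proof of Theorem 2(b).** If $n\le K/44$, then $A/n\ge44\rho(1)/K$, and the first bound of Theorem 5 applies. Otherwise let $n'=\lceil44n/K\rceil\le88n/K$. Then $A/n\ge44\rho(n')/K$. The second bound, applied at $n'$, gives the claim because $60\sqrt{88}<600$. ∎

**Proof of Proposition 3.** Let $q$ be the distribution of type-0 labels with a uniform table $c_2$. Let $u_0$ minimize $\langle q,L(\cdot)\rangle$ on $\mathcal U$. By the optimality condition, there are $g_y\in\partial L(u_0)_y$ with $\langle\mathbb E_qg,u-u_0\rangle\ge0$ for all $u\in\mathcal U$.

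Let $q_v$ be $q$ conditioned on $c_2(v_1)=v_2$. Lemma 2, with $j=1$, $m=2$ and $b=0$, gives a $v$ with $\|\mathbb E_{q_v}g-\mathbb E_qg\|\le G/\sqrt N$. Obtain $p$ by mixing $q_v$ with weight $1/(2\sqrt N)$ on a type-1 label with $c_1(1)=v_1$. Then $\|\mathbb E_pg-\mathbb E_qg\|\le2G/\sqrt N$.

The sequence $v$ is the only report with zero loss under $p$. So the minimizer $u_1$ of $\langle p,L(\cdot)\rangle$ links to $v$ with probability one. Strong convexity gives
$$0\ge\langle p,L(u_1)-L(u_0)\rangle\ge-\frac{2G}{\sqrt N}\|u_1-u_0\|+\frac\mu2\|u_1-u_0\|^2 .$$
Hence $R_L(u_1,q)\le G\|u_1-u_0\|\le4G^2/(\mu\sqrt N)$. Under $q$ the report $\bot_1$ has zero loss, so $R_\ell(v,q)=1-1/N\ge1/2$. ∎
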